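\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{microtype,enumitem,booktabs}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[2]
\setlist{nosep,leftmargin=1.8em}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathscr F}
\newcommand{\Reg}{\mathcal R}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\MI}{\mathsf I}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}

\title{Regret and Memory in Self-Tuning Control\\ with ReLU Network Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

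\begin{document}
\maketitle

\begin{abstract}
Li recently proved that a nonlinear least-squares self-tuning regulator has
regret at most $T^{d/(d+2)}$, up to logarithmic factors, for Lipschitz
models with $d$ parameters and Gaussian noise. The result covers neural
networks, but the regulator refits the whole data record at every step.
This paper asks what is possible when only $M$ bits are carried between
steps and running time is unrestricted. The plant has order $p$, an additive
input, standard Gaussian noise and a known bounded reference. Its model is a
ReLU network of fixed size whose compact weight set represents all small
four-neuron networks. Up to logarithmic factors, the minimax expected regret
with polylogarithmic memory is $T^{1/4}$ for $p=1$, $T^{2/5}$ for $p=2$, and
$T^{1/2}$ for every $p\ge3$, whatever the depth and the number of weights.
Polylogarithmic regret is attainable, and the memory necessary and
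sufficient for it is $T^{1/3}$, $T^{2/3}$ and $T$ bits, respectively, again
up to logarithmic factors. For $p\le3$ the whole tradeoff is determined.
Finally, for every $d$, a Lipschitz model family is constructed on which no
regulator with subpolynomial memory improves Li's almost-sure exponent.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

The linear self-tuning regulator has two properties that are seldom
discussed separately. Its regret is logarithmic under standard
conditions~\cite{astrom,guochen,guo}, and it is recursive: an estimate and a
matrix of fixed size replace the data record. Linearity in the parameters
makes these properties compatible, since the least-squares criterion then
has a finite-dimensional sufficient statistic.

Li~\cite{li} extended the theory to nonlinearly parameterized plants with a
compact parameter set, with feedforward neural networks as the leading
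application. For $d$ Lipschitz parameters and Gaussian noise, nonlinear
least squares with certainty equivalence gives
\begin{equation}\label{eq:li}
 \Reg_T=O\bigl(T^{d/(d+2)}(\log T)^{2/(d+2)}\bigr)\qquad\text{a.s.}
\end{equation}
Neither classical property is retained. The exponent is close to one for a
network with many weights, and the criterion involves every past
observation. The examples in~\cite{li} show that \eqref{eq:li} is sharp for
that regulator, and efficient online computation is proposed there as a
direction for further work.

One would like to improve the rate and to discard the data. We show that
each can be done for ReLU networks, but that the two classical properties
cannot be recovered together. Four neurons already make them incompatible.

\subsection{Related work}

Recursive regulators for nonlinear parameterizations are available under
additional structure, such as the monotonicity condition of~\cite{zhang}.
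For linear plants, the communication needed for near-optimal adaptive
control is logarithmic in the horizon~\cite{han}. We are not aware of an
earlier polynomial memory lower bound for self-tuning control within a fixed
finite-dimensional model.

Estimation with limited memory is surveyed in~\cite{berg}. The lower bounds
of~\cite{shamir,steinhardt,raz,sharan} are driven by a growing dimension.
In nonparametric regression, memory is needed simply to describe the
estimate~\cite{quan}. Neither mechanism is present in a fixed network,
where an observation and an accurate model each fit into $O(\log T)$ bits.

The closest lower-bound technique is that of Braverman et
al.~\cite{braverman} and Dagan and Shamir~\cite{dagan}. We follow them in
cutting the data stream into blocks and applying a strong data-processing
inequality to the state passed between blocks. For $N$ pairwise uncorrelated
alternatives, the sufficient condition in~\cite{dagan} requires independent
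samples and blocks of length $N^6$. Sharp exponents here require blocks as
short as $N$, with regressors steered by the regulator. We obtain this from
a ridge-function estimate valid under every feedback law, and from a
multivariate form of the adaptive composition of Gaussian
measurements~\cite{smith,koskela}. The use of ridge functions with a
vanishing moment comes from ridgelet analysis~\cite{candes}. The example for
general Lipschitz models adapts the hide-and-seek problem of~\cite{shamir}.

The regulators below combine the halving principle~\cite{littlestone},
switching supervision~\cite{fu}, projected gradient
descent~\cite{zinkevich}, and geometric cuttings~\cite{chazelle,matousek}.

\subsection{Main contributions and organization}

All results concern plants with an additive input, standard Gaussian noise
and a known bounded reference.
\begin{enumerate}[label=\textup{(\roman*)}]
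\item Put $k=\min\{p,3\}$. If the model contains all small four-neuron ReLU
networks, every $M$-bit regulator has worst-case expected regret at least
$(T^k/M^3)^{1/(k+3)}$, up to logarithmic factors.
\item For every fixed ReLU network with a compact weight set, two regulators
are constructed for a known horizon. Up to logarithmic factors, they attain
the bound in (i) throughout its range when $p\le3$, and at both ends of its
range for every $p$. The resulting orders are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $p=1$ & $p=2$ & $p\ge3$\\
\midrule
Minimax regret with polylogarithmic memory & $T^{1/4}$ & $T^{2/5}$ & $T^{1/2}$\\
Bits needed for polylogarithmic regret & $T^{1/3}$ & $T^{2/3}$ & $T$\\
\bottomrule
\end{tabular}
\end{center}
From order three onward, polylogarithmic regret therefore requires nearly as
much memory as the data record itself.
\item For a suitable Lipschitz family with $d$ parameters, no regulator with
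$t^{o(1)}$ bits at time $t$ improves the exponent in~\eqref{eq:li}. This is
an almost-sure statement with a fixed true parameter.
\end{enumerate}

Sections~\ref{sec:form} and~\ref{sec:alg} describe the problem and the
regulators. Section~\ref{sec:results} states the results,
Section~\ref{sec:proofs} proves those on networks, and
Section~\ref{sec:concl} lists open cases. Appendix~\ref{app:lip} treats the
Lipschitz example, and Appendix~\ref{app:lemmas} proves three auxiliary
lemmas.

\section{Problem Formulation}\label{sec:form}

\subsection{Notation}

We write $\|x\|$ for the maximum norm, $\|x\|_2$ for the Euclidean norm, and
$\preceq$ for the order on symmetric matrices. Relative entropy, total
variation and mutual information are $\KL$, $\TV$ and $\MI$. The
$\sigma$-field $\F_t$ is generated by the outputs up to time $t$ and the
random seed of the regulator, and $\E_t=\E[\cdot\mid\F_t]$. Positive
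constants $c,C$ may change from line to line. They depend only on the model
family and the reference bound. The symbol $\Ot$ hides such a constant and a
fixed power of $\log T$. Throughout, $T\ge3$ and $k=\min\{p,3\}$.

\subsection{System and assumptions}

The plant is
\begin{equation}\label{eq:plant}
 y_{t+1}=u_t+g_{\theta^*}(Y_t)+w_{t+1},\qquad
 Y_t=(y_t,\dots,y_{t-p+1})^\top,\qquad Y_0=0,
\end{equation}
where $\theta^*$ lies in a known compact set $\Theta\subset\R^d$.

\begin{assumption}[Noise and reference]\label{as:noise}
The $w_t$ are independent standard Gaussian variables. The reference
$(r_t)$ is deterministic and known, with $|r_t|\le\bar r$.
\end{assumption}

\begin{assumption}[Piecewise affine models]\label{as:pwa}
There are $L,K\ge1$ such that, for all $\theta,\vartheta\in\Theta$ and
$x,x'\in\R^p$, one has $|g_\theta(0)|\le L$ and
\[
 |g_\theta(x)-g_\theta(x')|\le L\|x-x'\|,\qquad
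 |g_\theta(x)-g_\vartheta(x)|\le L(1+\|x\|)\|\theta-\vartheta\|.
\]
To each $\theta$ are attached $K$ hyperplanes, and $g_\theta$ is affine on
every connected component of the complement of their union.
\end{assumption}

\begin{assumption}[Four neurons]\label{as:four}
For some $\varrho>0$, the family $\{g_\theta\}$ contains every function
$\sum_{i=1}^4c_i(a_i^\top x+b_i)_+$ with $\|a_i\|,|b_i|,|c_i|\le\varrho$.
\end{assumption}

\begin{remark}
A fixed feedforward ReLU network with weights in a compact set satisfies
Assumption~\ref{as:pwa}. The inequalities follow by induction over the
layers. For the hyperplanes, take the zero sets of the nonconstant
preactivations under all activation patterns. Assumption~\ref{as:four} holds
if, in addition, the network is fully connected with biases and a linear
output, its first hidden layer has at least four units, its other hidden
layers have at least two, and $\Theta$ contains a neighborhood of zero.
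Indeed, $z=z_+-(-z)_+$ carries a scaled signal through the later layers.
Under Assumptions~\ref{as:noise} and~\ref{as:pwa}, the plant satisfies the
hypotheses of~\cite[Theorem~2]{li}.
\end{remark}

\subsection{Memory and regret criteria}

An \emph{$M$-bit regulator} has the form
\begin{equation}\label{eq:regulator}
 u_t=\psi_t(Z_t,Y_t),\qquad Z_{t+1}=\Psi_t(Z_t,Y_t,y_{t+1}),\qquad
 Z_t\in\{0,1\}^M,\quad Z_0=0.
\end{equation}
The Borel maps $\psi_t,\Psi_t$ are arbitrary. They may depend on the model
family, the reference, the horizon, and a random seed independent of the
noise. The current regressor is available exactly and is not charged to the
memory. Thus \eqref{eq:regulator} includes every gradient, extended Kalman
or recursive prediction-error scheme that keeps $D$ numbers of $b$ bits
each, with $M=Db$. It also allows probing inputs.

Put $v_t=r_{t+1}-u_t$, $z_t=y_{t+1}-u_t$ and $g_t^*=g_{\theta^*}(Y_t)$. Then
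\[
 z_t=g_t^*+w_{t+1},\qquad y_{t+1}-r_{t+1}=w_{t+1}-\Delta_t,\qquad
 \Delta_t=v_t-g_t^*.
\]
The regret, which for certainty-equivalence control is that of~\cite{li},
and its minimax value are
\[
 \Reg_T=\sum_{t<T}\Delta_t^2,\qquad
 \Reg^*(T,M)=\inf_{M\text{-bit regulators}}\ \sup_{\theta^*\in\Theta}\E\Reg_T.
\]
Note that $\E\Reg_T=\E\sum_{t<T}(y_{t+1}-r_{t+1})^2-T$ is the excess
tracking cost.

\section{Adaptive Control Algorithms}\label{sec:alg}

Both regulators consist of a predictor $\hat v_t$ of $g_t^*$ and a common
supervisor. Assumption~\ref{as:pwa} is in force in this section.

\subsection{The supervisor}

Fix a $1/(4L)$-net $\vartheta_1,\dots,\vartheta_J$ of $\Theta$. Put
$\lambda=10\sqrt{\log T}$ and $\rho_t=(1+\|Y_t\|)/4+\lambda$. The supervisor
stores an index $i$. It takes for $v_t$ the point nearest to $\hat v_t$ with
$|v_t-g_{\vartheta_i}(Y_t)|\le\rho_t+\lambda$, and applies
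$u_t=r_{t+1}-v_t$. If then $|z_t-g_{\vartheta_i}(Y_t)|>\rho_t$, it switches
to the next index, cyclically.

Let $\mathcal E=\{\max_{t\le T}|w_t|\le\lambda\}$.
Lemma~\ref{lem:super} provides $R=C\lambda\ge1$ such that $\|Y_t\|\le R$ on
$\mathcal E$. Each predictor works in \emph{phases} and maintains a
candidate set $V$, constant within a phase. Initially $V$ is a $1/T$-net
$\Theta_T\subset\Theta$ with $|\Theta_T|\le CT^d$. A predictor stops, and
outputs zero thereafter, if $\|Y_t\|>R$, if $|z_t|>L(1+R)+\lambda$, or if
$V$ becomes empty. Stored real numbers are rounded toward zero to multiples
of $T^{-3}$, so each occupies $O(\log T)$ bits.

\subsection{Least squares on randomly chosen regions}

Given $h\in[1/T,1]$, cover $[-R,R]^p$ by $m=O((R/h)^p)$ disjoint half-open
grid cubes of side $h$. Divide them into $s\le m$ groups of at most
$\lceil m/s\rceil$ cubes. Let $\chi_\theta$ be the indicator of those cubes
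that meet a hyperplane of $\theta$. On each such cube let $f_\theta$ be the
value of $g_\theta$ at the center, and elsewhere let $f_\theta=g_\theta$.
Then $f_\theta$ is affine on every cube, and
\begin{equation}\label{eq:approx}
 |f_\theta-g_\theta|\le Lh\chi_\theta.
\end{equation}

A \emph{test} is a pair $A=(I,G)$ of a dyadic time interval
$I=[a2^i,(a+1)2^i)\subset[0,T)$ and a group $G$. Write $t\in A$ if $t\in I$
and $Y_t$ lies in a cube of $G$, and set
\[
 Q_A(\theta)=\sum_{t\in A}(z_t-f_\theta(Y_t))^2,\qquad
 H_A(\theta)=h^2\sum_{t\in A}\chi_\theta(Y_t).
\]
The \emph{data} of $A$ are the Gram matrices of the vectors $(1,Y_t,z_t)$,
$t\in A$, one matrix for each visited cube. They determine $H_A$ exactly and
$Q_A$ up to a rounding error $O(1)$. With a sufficiently large constant
$C_2$, the test \emph{rejects} $\theta$ if the computed values satisfy
\begin{equation}\label{eq:reject}
 Q_A(\theta)>\min_{\vartheta\in\Theta_T}Q_A(\vartheta)
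 +C_2\bigl(\log T+H_A(\theta)\bigr).
\end{equation}

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Let $\hat v_t$ be a median of the values $g_\theta(Y_t)$,
$\theta\in V$.
\item When a dyadic interval $I$ begins, draw a group $G_I$ uniformly and
independently, and start collecting the data of $(I,G_I)$.
\item Examine each test when its interval ends, in a fixed order. If it
rejects at most a quarter of $V$, erase it. Otherwise delete the rejected
candidates, keep its data, erase all other running tests, and begin a new
phase.
\end{enumerate}

\medskip
The set $V$ is not stored. It is recomputed from the tests that were kept.

\subsection{Gradient descent on an adaptive partition}

We use the cutting lemma~\cite{chazelle} in its weighted
form~\cite{matousek}. \emph{For every finite weighted family of hyperplanes
in $\R^p$ and every $r>1$, the space is the union of at most $C_pr^p$ closed,
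possibly unbounded simplices with disjoint nonempty interiors, such that the
hyperplanes meeting the interior of any one simplex carry at most a fraction
$1/r$ of the total weight.} Apply it with $r=2K$ to the $K|V|$ hyperplanes of
$V$, counted with multiplicity. This gives a bounded number of cells, and on
each cell at least half of the candidates are affine. Fix such a list of
cells for every $V$, and assign each point to the first cell containing it.

Let $\varphi_t=(1,Y_t^\top)^\top$, and let $\Pi$ be the projection onto a
centered Euclidean ball of radius $CR$ in $\R^{p+1}$. Take $C$ so large that
this ball contains the coefficient vector of every full-dimensional affine
piece of a model that meets $[-R,R]^p$.

\medskip\noindent\textbf{Algorithm 2.}
At the start of each phase set $a_P=0$ and $D_P=0$ for every cell $P$.
\begin{enumerate}
\item If $Y_t$ is assigned to $P$, predict $\hat v_t=a_P^\top\varphi_t$ and
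update
\[
 a_P\leftarrow\Pi\bigl(a_P+T^{-1/2}(z_t-\hat v_t)\varphi_t\bigr),\qquad
 D_P\leftarrow D_P+(z_t-\hat v_t)^2-1.
\]
\item If $D_P>C_3\sqrt T\log^3T$, where $C_3$ is sufficiently large, delete
every candidate that is affine on $P$, record the index of $P$, and begin a
new phase.
\end{enumerate}

\medskip
Here $V$ is recomputed from the recorded indices.

\section{Main Results}\label{sec:results}

\subsection{ReLU network models}

\begin{theorem}[Lower bound for every regulator]\label{thm:lower}
Under Assumptions~\ref{as:noise} and~\ref{as:four}, there are $c>0$ and
$T_0$ with the following property. If $T\ge T_0$ and
$\log T\le M\le cT^{k/3}$, then for every $M$-bit regulator some
$\theta^*\in\Theta$ satisfies
\[
 \PP\left\{\Reg_T\ge\frac{c}{\log^2T}
 \left(\frac{T^k}{M^3}\right)^{1/(k+3)}\right\}\ge\frac1{16}.
\]
\end{theorem}

\begin{theorem}[Upper bounds]\label{thm:upper}
Under Assumptions~\ref{as:noise} and~\ref{as:pwa}, the following hold
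uniformly in $\theta^*\in\Theta$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For an integer $1\le M\le T$, Algorithm~1 with $h=(TM)^{-1/(p+3)}$ and
$s=\lceil m/M\rceil$ uses $O(M\log^2T)$ bits, and
$\E\Reg_T=\Ot\bigl(1+(T^p/M^3)^{1/(p+3)}\bigr)$.
\item Algorithm~1 with $h=T^{-1/3}$ and $s=1$ uses $\Ot(T^{k/3})$ bits, and
$\E\Reg_T=\Ot(1)$.
\item Algorithm~2 uses $O(\log T)$ bits, and $\E\Reg_T=O(\sqrt T\log^4T)$.
\end{enumerate}
\end{theorem}

The function $\Reg^*(T,M)$ is nonincreasing in $M$. Under
Assumption~\ref{as:four} it is at least $\varrho^4$, because the first input
cannot suit both constant models $\pm\varrho^2$. The two theorems therefore
give the following statement.

\begin{corollary}[Optimal exponents]\label{cor}
Let Assumptions~\ref{as:noise}--\ref{as:four} hold and let $M\ge\log^3T$.
Up to polylogarithmic factors in $T$:
\begin{enumerate}[label=\textup{(\roman*)}]
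\item for $p\le3$, $\Reg^*(T,M)$ equals $1+(T^p/M^3)^{1/(p+3)}$;
\item for every $p$, if $M=\Ot(1)$, then $\Reg^*(T,M)$ equals $T^{k/(k+3)}$;
\item for every $p$, $T^{k/3}$ bits are necessary and sufficient for
$\Reg^*(T,M)=\Ot(1)$.
\end{enumerate}
\end{corollary}

\begin{remark}[Why the exponents saturate]
The difficult plants in Theorem~\ref{thm:lower} are ridges of height and
width $h$. Such a ridge costs about $h^3$ per step and has about $h^{-p}$
possible positions. Examining the positions one at a time takes about
$h^{-p-3}$ steps. The ridge also raises the residual variance by $h^3$, which
is visible after $h^{-6}$ steps wherever the ridge lies. The two times agree
at $p=3$. Algorithm~2 exploits the second effect and uses the known noise
variance to do so.
\end{remark}

\begin{remark}[Scope]
A known function $g_0(Y_t)$ can be absorbed into the input. Hence
Theorem~\ref{thm:lower} also holds when the family contains $g_0$ plus all
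small four-neuron networks, as happens when a shallow network has four spare
units. The unfavorable parameter depends on $T$, so the theorem does not
determine the asymptotic rate at each fixed network.
\end{remark}

\subsection{General Lipschitz parameterizations}

The exponents in Corollary~\ref{cor} do not depend on $d$. The next result
shows that this gain over~\eqref{eq:li} needs the structure of the network.
Here the regulator~\eqref{eq:regulator} runs for all $t\ge0$ and has a
deterministic memory size $M_t$ at time $t$.

\begin{theorem}[Almost-sure lower bound]\label{thm:lip}
For every $d\ge1$ there are a compact set $\Theta\subset\R^d$, a probability
measure $\pi$ on $\Theta$, and a jointly Borel family with $p=1$,
$|g_\theta|\le1$ and $|g_\theta-g_\vartheta|\le8\|\theta-\vartheta\|$, with
the following property. Let Assumption~\ref{as:noise} hold with $r_t\equiv0$,
and let $0\le\mu<d/2$. For every regulator with $M_t\le t^{\mu+o(1)}$ and
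for $\pi$-almost every $\theta^*$,
\[
 \limsup_{T\to\infty}\frac{\log\Reg_T}{\log T}\ge\frac{d-2\mu}{d+2}
 \qquad\text{a.s.}
\]
\end{theorem}

This family satisfies the hypotheses of~\cite[Theorem~2]{li}, and $\mu=0$
gives the exponent in~\eqref{eq:li}. The obstruction is memory. For a bounded
Lipschitz family, the standard mixture argument~\cite{yang} shows that the
posterior mean over a $1/T$-net has $\E\Reg_T=O(\log T)$.

\section{Proofs}\label{sec:proofs}

Three lemmas are needed, and they are proved in Appendix~\ref{app:lemmas}.
Let
\[
 \Lambda(x)=x_+-3(x-1)_++3(x-2)_+-(x-3)_+.
\]
This function vanishes outside $(0,3)$, is bounded by one in absolute value,
and is at least $1/2$ on $[1/2,1]$. For an integer $n\ge1$ and $N=n^k$,
define $\phi:\R^p\to\R^N$ by
\[
 \phi_j(x)=\Lambda\Bigl(nx_1-j_1-\sum_{i=2}^kj_ix_i\Bigr),\qquad
 j\in\{1,\dots,n\}^k.
\]

\begin{lemma}[Ridge functions under feedback]\label{lem:ridge}
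One has $\|\phi(x)\|_2^2\le3n^{k-1}$. If, given $\F_t$, each $y_{t+1}$ is
Gaussian with unit variance and arbitrary mean, then
$\E_{t-k}[\phi(Y_t)\phi(Y_t)^\top]\preceq(C/n)\Id$ for $t\ge k$, with an
absolute constant $C$.
\end{lemma}

\begin{lemma}[Data processing]\label{lem:dpi}
Let $X$ be a standard Gaussian vector in $\R^N$, let $S$ be any random
vector, and let $0<\delta\le1/4$. For either sign,
\[
 \sum_{j=1}^N\E\Bigl[-\log\E\bigl(e^{\pm\delta X_j-\delta^2/2}\mid S\bigr)\Bigr]
 \le C\,\MI(X;S)+CNe^{-1/(8\delta^2)}.
\]
\end{lemma}

\begin{lemma}[Supervision]\label{lem:super}
Under Assumptions~\ref{as:noise} and~\ref{as:pwa}, there is $R=C\lambda$
such that, for every causal predictor, $\E[\Reg_T\mathbf1_{\mathcal E^c}]\le C$
and, on $\mathcal E$,
\[
 \max_{t\le T}\|Y_t\|\le R,\qquad
 \Reg_T\le\min\Bigl\{CTR^2,\ CR^2+\sum_{t<T}(\hat v_t-g_t^*)^2\Bigr\}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

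\begin{proof}
\textit{Step 1: the alternatives.}
With a large constant $C_1$ to be chosen in Step~3, put
\[
 n=\bigl\lceil(C_1TM)^{1/(k+3)}\bigr\rceil,\quad \ell=n^3,\quad
 B=\lfloor T/\ell\rfloor,\quad \alpha=\frac1{30\log T},\quad
 \delta^2=\frac1{16\log T}.
\]
If $M\le cT^{k/3}$ with $c$ small, then $N\le\ell\le T$ and
\begin{equation}\label{eq:B}
 B\ge c(T^k/M^3)^{1/(k+3)},\qquad BM/N\le1/C_1.
\end{equation}
Block $b$ consists of the times $b\ell\le t<(b+1)\ell$, for $0\le b<B$.
Let $\gamma_t=(\alpha/n)\phi(Y_t)$. For $\beta\in\R^N$, let $P_\beta$ be the
law up to time $B\ell$ of the closed loop
\[
 y_{t+1}=u_t+\beta^\top\gamma_t+w_{t+1}.
\]
The alternatives are the $2N$ signed coordinate vectors $\beta=\pm e_j$. By
homogeneity of the ReLU, they belong to the family once
$\alpha\le\varrho^2/12$.

We prove the bound on average over these alternatives, so the seed may be
fixed. We may also assume $|v_t|\le T$. Indeed, clipping $v_t$ changes
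nothing before the first time $|v_t|>T$, and at that time the original
regulator incurs regret at least $(T-1)^2$.

\medskip\noindent\textit{Step 2: limit the signal within a block.}
Let $\tilde\gamma_t=\gamma_t$ if $t$ is not among the last $p$ times of its
block and the sum of $\gamma_i\gamma_i^\top$ over the times $i\le t$ of that
block is $\preceq\delta^2\Id$. Otherwise let $\tilde\gamma_t=0$. Define
$\tilde P_\beta$ with $\tilde\gamma_t$ in place of $\gamma_t$.

Lemma~\ref{lem:ridge} applies under $\tilde P_\beta$. Since $k\le3$, the
matrices $A_t=\gamma_t\gamma_t^\top/(3\alpha^2)$ satisfy
$0\preceq A_t\preceq\Id$, and $\E_{t-k}A_t\preceq(C/\ell)\Id$ for $t\ge k$.
We use the trace argument of~\cite{ahlswede}. The Golden--Thompson
inequality and $e^{A_t}\preceq\Id+2A_t$ give
\[
 \E_{t-k}\tr e^{H+A_t}\le(1+C/\ell)\tr e^H
\]
for every symmetric $\F_{t-k}$-measurable $H$. Iterate along one residue
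class modulo $k$ in one block, bounding its first term by $\Id$. This gives
$\E\tr\exp(\sum A_t)\le CN$. By Markov's inequality and $BN\le T$, all $kB$
such sums are $\preceq6(\log T)\Id$, except with probability $CT^{-5}$. In
that case every block satisfies
$\sum\gamma_t\gamma_t^\top\preceq54\alpha^2(\log T)\Id\preceq\delta^2\Id$.
The last $p$ times of each block are handled by Lemma~\ref{lem:ridge}.
Thus, for each alternative,
\begin{equation}\label{eq:trunc}
 \KL(\tilde P_\beta\|P_\beta)
 =\frac12\,\E_{\tilde P_\beta}\sum_{t<B\ell}
 \bigl(\beta^\top(\gamma_t-\tilde\gamma_t)\bigr)^2
 \le\frac{CB}{\ell}+CT^{-4}\le\frac{C}{\log T}.
\end{equation}

\medskip\noindent\textit{Step 3: information passed between blocks.}
The states $S_b=(Z_{b\ell},Y_{b\ell})$ form a Markov chain under $P_0$ and
under every $\tilde P_\beta$. Fix a block and condition on the value of
$S_b$. With sums taken over this block, put
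\[
 W=\sum\tilde\gamma_tz_t,\qquad
 \Sigma=\sum\tilde\gamma_t\tilde\gamma_t^\top\preceq\delta^2\Id.
\]
For every $\beta\in\R^N$, the likelihood ratio of the block outputs under
$\tilde P_\beta$ relative to $P_0$ is
$\exp(\beta^\top W-\beta^\top\Sigma\beta/2)$. Work under $P_0$, take an
independent standard Gaussian vector $\zeta$, and define
\[
 X=\delta^{-1}\bigl(W+(\delta^2\Id-\Sigma)^{1/2}\zeta\bigr).
\]
Integration over $\zeta$ gives
\begin{equation}\label{eq:complete}
 \E\bigl[e^{\delta\beta^\top X-\delta^2\|\beta\|_2^2/2}
 \mid\text{block outputs}\bigr]=e^{\beta^\top W-\beta^\top\Sigma\beta/2}.
\end{equation}
The right side has mean one for every $\beta$. Hence $X$ is exactly standard
Gaussian, whatever the feedback law. Moreover, by~\eqref{eq:complete}, the
likelihood ratio of $S_{b+1}$ for $\beta=\pm e_j$ is
$\E(e^{\pm\delta X_j-\delta^2/2}\mid S_{b+1})$.

The state contains real numbers, so the regulator could use the plant itself
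as a memory. This channel is narrow. The vector $X$ is determined by $\zeta$
and $\F_{(b+1)\ell-p}$, and given these, $Y_{(b+1)\ell}$ has differential
entropy $\frac p2\log(2\pi e)$. Each coordinate of $Y_{(b+1)\ell}$ has second
moment at most $1+(T+\bar r)^2$. Consequently
\[
 \MI(X;S_{b+1})\le M\log2+\tfrac p2\log\bigl(1+(T+\bar r)^2\bigr)\le CM.
\]
By Lemma~\ref{lem:dpi}, the relative entropy of the $P_0$ transition from
$S_b$ with respect to the $\tilde P_\beta$ transition, averaged over the
alternatives, is at most $C(M/N+T^{-2})$.

Let $O_b$ consist of $S_b$ and the outputs generated in block $b$. Given
$S_b$, those outputs contribute relative entropy
$\frac12\E\,\beta^\top\Sigma\beta\le\delta^2/2$. The chain rule takes all
expectations under the common law $P_0$, and so yields
\[
 \frac1{2N}\sum_\beta\KL\bigl(P_0^{O_b}\|\tilde P_\beta^{O_b}\bigr)
 \le CB(M/N+T^{-2})+\delta^2/2.
\]
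Choose $C_1$ and then $T_0$ large. Pinsker's inequality, \eqref{eq:B} and
\eqref{eq:trunc} give, for every $b<B$,
\begin{equation}\label{eq:tv}
 \frac1{2N}\sum_\beta\TV\bigl(P_0^{O_b},P_\beta^{O_b}\bigr)\le\frac18.
\end{equation}

\medskip\noindent\textit{Step 4: regret within a block.}
The block regret $R_b(\beta)=\sum(v_t-\beta^\top\gamma_t)^2$ is a function of
$O_b$, and
\begin{equation}\label{eq:pm}
 \max\{R_b(e_j),R_b(-e_j)\}\ge
 \sum\bigl(v_t^2+\alpha^2n^{-2}\phi_j(Y_t)^2\bigr).
\end{equation}
Take $\lfloor\ell/4\rfloor$ disjoint windows $\{i,\dots,i+3\}$ in the block.
Call a window costly if $|v_t|>1$ at one of its times or if
$\phi_j(Y_{i+k})\ge1/2$. It then contributes at least $\alpha^2/(4n^2)$
to~\eqref{eq:pm}.

Under $P_0$, a window is costly with conditional probability at least $c/n$,
given $\F_i$. To see this, clip $v_t$ to $[-1,1]$ within the window. This
alters the trajectory only when the window is costly. After clipping,
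$(y_{i+k},\dots,y_{i+1})$ has density at least $c$ on $[-4,4]^k$, and the
subset of this cube where $\phi_j\ge1/2$ has volume at least $1/(2n)$.

The number of costly windows therefore dominates a binomial variable with
mean at least $cn^2$. For large $T$, the right side of~\eqref{eq:pm} is at
least $c\alpha^2$ with $P_0$-probability at least $1/2$. Thus the average of
$P_0\{R_b(\beta)\ge c\alpha^2\}$ over $\beta$ is at least $1/4$.
By~\eqref{eq:tv}, the average of $P_\beta\{R_b(\beta)\ge c\alpha^2\}$ is at
least $1/8$. For a uniformly chosen true alternative, the fraction of blocks
with regret at least $c\alpha^2$ has mean at least $1/8$. It is therefore at
least $1/16$ with probability at least $1/16$. On that event
$\Reg_T\ge c\alpha^2B$, and \eqref{eq:B} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
By Lemma~\ref{lem:super}, it suffices to bound
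$\sum_{t<T}(\hat v_t-g_t^*)^2$ on $\mathcal E$, and further events of
probability $O(1/T)$ may be discarded at a cost $O(\log T)$. Let
$\theta^\circ\in\Theta_T$ be nearest to $\theta^*$, so that
$|g_{\theta^\circ}(Y_t)-g_t^*|\le CR/T$ on $\mathcal E$. In both algorithms
a completed phase removes a fixed fraction of $V$, so there are $O(\log T)$
phases. Steps~1--3 concern Algorithm~1.

\medskip\noindent\textit{Step 1: one test.}
Put $S_A(\theta)=\sum_{t\in A}(f_\theta(Y_t)-g_t^*)^2$. For predictable
$x_t$, the process $\exp(\pm\frac12\sum x_tw_{t+1}-\frac18\sum x_t^2)$ is a
martingale. There are polynomially many pairs $(A,\theta)$ with
$\theta\in\Theta_T$. Markov's inequality and a union bound therefore give an
event $\mathcal G$ of probability at least $1-1/T$ such that, on
$\mathcal E\cap\mathcal G$, all these pairs satisfy
\begin{equation}\label{eq:ls}
 \tfrac12S_A(\theta)-C\log T\le Q_A(\theta)-\sum_{t\in A}w_{t+1}^2
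 \le\tfrac32S_A(\theta)+C\log T.
\end{equation}
Rounding errors are absorbed in $C\log T$. By~\eqref{eq:approx},
$S_A(\theta^\circ)\le2L^2H_A(\theta^\circ)+C$. Hence no test rejects
$\theta^\circ$ if $C_2$ is large, and the predictor never stops. If $\theta$
is not rejected, comparison with $\theta^\circ$ in \eqref{eq:reject} and
\eqref{eq:ls} gives
\begin{equation}\label{eq:survive}
 \sum_{t\in A}(g_\theta(Y_t)-g_t^*)^2
 \le C\bigl(\log T+H_A(\theta)+H_A(\theta^\circ)\bigr).
\end{equation}

Suppose that a test completed within a phase rejects at most a quarter of
$V$. At each time, at least half of the candidates are as far from $g_t^*$
as the median is. At least a quarter of $V$ is thus both this far and not
rejected. Averaging~\eqref{eq:survive} gives, for a constant $C_4$,
\[
 \sum_{t\in A}\xi_t\le C_4\log T,\qquad
 \xi_t=(\hat v_t-g_t^*)^2-C_4b_t,\qquad
 b_t=h^2\Bigl(\chi_{\theta^\circ}(Y_t)
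 +\frac1{|V|}\sum_{\theta\in V}\chi_\theta(Y_t)\Bigr).
\]
Set $\xi_t=b_t=0$ once the predictor has stopped. Then always
$\xi_t\le C\log T$. Call a test \emph{heavy} if
$\sum_{t\in A}\xi_t>C_4\log T$. On $\mathcal E\cap\mathcal G$, a phase cannot
continue past the completion of a heavy test that it has selected.

\medskip\noindent\textit{Step 2: one phase.}
Condition on the history at the start $\tau$ of a phase, excluding the
groups not yet drawn. Consider the auxiliary closed loop with the same noise
in which $V$ is never changed again. It agrees with the actual loop until
the phase ends, and it is independent of the groups $G_I$ with
$I\subset[\tau,T)$. In this loop, suppose that
$\sum_{\tau\le t<\tau'}\xi_t\ge C_5s\log^3T$ for some $\tau'\le T$, and take
the first such $\tau'$.

Put $\Gamma=2(1+\log_2T)C_4\log T$. For each group $G$, scan $[\tau,\tau')$
and make a cut whenever the sum of $\xi_t$ over the visits to $G$ since the
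previous cut exceeds $\Gamma$. A completed piece is a disjoint union of at
most $2(1+\log_2T)$ dyadic intervals, so it contains an $I$ for which $(I,G)$
is heavy. Different pieces give different tests. Every piece, including the
unfinished one of each group, has sum at most $C\log^2T$. The total number
$q$ of completed pieces thus satisfies
\[
 C_5s\log^3T\le C(q+s)\log^2T,
\]
and $q\ge2s\log T$ for large $C_5$. Let $q_I$ be the number of these heavy
tests with interval $I$. Given the auxiliary trajectory, the probability
that none is selected is
\[
 \prod_I(1-q_I/s)\le e^{-q/s}\le T^{-2}.
\]
If one is selected, then on $\mathcal E\cap\mathcal G$ the actual phase ends
by time $\tau'$. In that case, and also when $\tau'$ does not exist, the sum
of $\xi_t$ over the phase is at most $Cs\log^3T$. Summing over phases gives
$\sum_{t<T}\xi_t\le Cs\log^4T$ on $\mathcal E$, outside an event of
probability $O(1/T)$.

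\medskip\noindent\textit{Step 3: approximation error and memory.}
For $t\ge p$, the conditional density of $Y_t$ given $\F_{t-p}$ is at most
one, and $\int\chi_\theta\le CR^{p-1}h$. If the candidate set in $b_t$ is
replaced by the one in force at time $t-p$, the expectation of $b_t$ is
therefore at most $CR^{p-1}h^3$. This replacement affects only the first $p$
times of each phase, and $b_t\le2$. Consequently
\[
 \E\Reg_T\le C\bigl(s\log^4T+R^{p-1}Th^3\bigr).
\]
At any time $O(\log T)$ tests are running or kept. Each involves at most
$\min\{\lceil m/s\rceil,T\}$ visited cubes, and the label and Gram matrix of
a cube take $O(\log T)$ bits. The memory is thus
$O(\min\{\lceil m/s\rceil,T\}\log^2T)$. Substituting the stated values of $h$
and $s$ proves (i) and (ii).

\medskip\noindent\textit{Step 4: Algorithm 2.}
Sums in this step run over the visits to one cell $P$ in one phase, up to an
arbitrary time. Such visits are predictable. At a visit
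$|\hat v_t-g_t^*|\le C\log T$. The exponential martingale inequalities for
Gaussian and centered chi-square increments, with a union bound over phase
numbers, cell indices and times, show that all these sums satisfy
\begin{equation}\label{eq:mart}
 \Bigl|\sum(w_{t+1}^2-1)\Bigr|
 +\Bigl|\sum(\hat v_t-g_t^*)w_{t+1}\Bigr|\le C\sqrt T\log^2T,
\end{equation}
except with probability $1/T$. Work on $\mathcal E$ and
assume~\eqref{eq:mart}.

Let $a$ lie in the projection ball and let $a_P^+$ be the updated vector.
Convexity of the squared loss, nonexpansiveness of $\Pi$, and
$|z_t-\hat v_t|\,\|\varphi_t\|_2\le CR^3$ give
\[
 (z_t-\hat v_t)^2-(z_t-a^\top\varphi_t)^2
 \le\sqrt T\bigl(\|a_P-a\|_2^2-\|a_P^+-a\|_2^2\bigr)+CR^6/\sqrt T,
\]
where the last term also covers rounding. If $g_{\theta^\circ}$ is affine on
$P$, take for $a$ its coefficient vector. Then
$(z_t-a^\top\varphi_t)^2\le w_{t+1}^2+CR^2/T$. Summation and~\eqref{eq:mart}
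give $D_P\le C\sqrt T\log^3T$, with $C$ independent of $C_3$. For large
$C_3$, therefore, $\theta^\circ$ is never deleted and the predictor never
stops.

In every cell, the rule for ending a phase ensures
$D_P\le C_3\sqrt T\log^3T+CR^4$. Expanding $(z_t-\hat v_t)^2$ and
using~\eqref{eq:mart} yields $\sum(\hat v_t-g_t^*)^2\le C\sqrt T\log^3T$.
There are $O(1)$ cells in each of $O(\log T)$ phases, which proves the regret
bound in (iii). The memory holds $O(1)$ rounded numbers and one bounded index
per phase, hence $O(\log T)$ bits.
\end{proof}

\section{Conclusion}\label{sec:concl}

For ReLU network plants with an additive input and Gaussian noise, the
optimal regret exponent under polylogarithmic memory is set by the order of
the plant, once the model contains four free neurons. It never exceeds $1/2$
and is never zero. For general Lipschitz models, subpolynomial memory cannot
improve the exponent $d/(d+2)$.

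The tradeoff at intermediate memory sizes remains open for $p\ge4$. The
regulators constructed here search a net of order $T^d$ points, and their
running time has not been optimized. It would also be useful to know whether
the saturation at $p=3$ persists when the noise variance depends on the state
in an unknown way.

\appendix
\section{Proof of Theorem~\ref{thm:lip}}\label{app:lip}

\begin{proof}
\textit{Step 1: the family.}
For $\nu\ge3$ put $h_\nu=2^{-\nu!}$, $n_\nu=h_{\nu-1}/(4h_\nu)$ with
$h_2=1/4$, and $\kappa_\nu=(d+3)\nu!$. Let $b_\nu(y)\in\{0,1\}$ be the binary
digit of $y-\lfloor y\rfloor$ in place $\kappa_\nu+1$. Assign distinct later
places to the indices $i\in\{0,\dots,n_\nu-1\}^d$, and let
$\epsilon_{\nu,i}(y)=\pm1$ encode the corresponding digit. For a sequence of
indices $(i_\nu)$ define
\[
 \theta=\sum_\nu h_\nu i_\nu,\qquad
 g_\theta(y)=\sum_\nu h_\nu b_\nu(y)\epsilon_{\nu,i_\nu}(y).
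\]
These points form a compact set $\Theta$, and $|g_\theta|\le1$. If two
sequences first differ at $\nu$, then $\sum_{\nu'\ge\nu}h_{\nu'}\le2h_\nu$
gives $\|\theta-\vartheta\|\ge h_\nu/2$ and
$|g_\theta-g_\vartheta|\le4h_\nu$. The family is thus well defined and has
the required Lipschitz constant. Under $\pi$ let the indices be independent
and uniform.

Fix $2<\sigma<(d+2)/(1+\mu)$ and a large $\nu$. Drop the subscript $\nu$, and
put $T=\lceil h^{-\sigma}\rceil$, $N=n^d=h^{-d+o(1)}$ and
$M=\max_{t\le T}M_t$. We show that, for $\theta^*\sim\pi$ and some
$\varepsilon>0$ independent of $\nu$,
\begin{equation}\label{eq:claim}
 \PP\{\Reg_T<cTh^2\}\le h^\varepsilon.
\end{equation}
The Borel--Cantelli lemma and Fubini's theorem then give the exponent
$1-2/\sigma$. Letting $\sigma$ increase to $(d+2)/(1+\mu)$ along a sequence
proves the theorem.

\medskip\noindent\textit{Step 2: independent digits.}
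Condition on the seed and on all indices except $i=i_\nu$, and absorb the
known part of $g_{\theta^*}$ into the input. As in the proof of
Theorem~\ref{thm:lower}, clip $v_t$ to $[-T,T]$. After time $T$ freeze the
memory. Now
\[
 y_{t+1}=z_t-v_t,\qquad z_t=hb(y_t)\epsilon_i(y_t)+w_{t+1}.
\]
Modify the plant by rounding $z_t-v_t$ down to a multiple of $2^{-\kappa}$
and adding $2^{-\kappa}U_{t+1}$, where the $U_t$ are independent and uniform
on $[0,1)$. A Gaussian density of unit variance has variation less than one.
The law of the first $T$ outputs therefore changes by at most
$T2^{-\kappa}\le2h$ in total variation. It suffices to treat the modified law
$P_i$, under which $b(y_t)$ and all $\epsilon_j(y_t)$ are digits of $U_t$.
Let $P_0$ be the law obtained when $\epsilon_i(y_t)$ is replaced, in the
formula for $z_t$, by an independent fair sign.

\medskip\noindent\textit{Step 3: information passed between segments.}
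Let $0=t_0<t_1<\cdots$ be the times with $b(y_t)=0$, and put
$S_a=(Z_{t_a},y_{t_a})$. Let $\Xi_a$ consist of $t_{a+1}$, $U_{t_{a+1}}$ and
the $z_t$ with $t_a\le t<t_{a+1}$. The conditional law of $(\Xi_a,S_{a+1})$
given the past depends only on $(t_a,S_a)$.

Under $P_0$, condition on $(t_a,S_a,\Xi_a)$. The columns
$X_i=(\epsilon_i(y_t))_{t_a<t<t_{a+1}}$ are independent and uniform. The
state $S_{a+1}$ takes at most $2^M(2^{\kappa+1}T+2)$ values. Hence
$\sum_i\MI(X_i;S_{a+1})\le C(M+\kappa)$. The likelihood ratio of the segment
under $P_i$ is
\[
 \Phi_i=\prod_{t_a<t<t_{a+1}}\frac{e^{h\epsilon_i(y_t)z_t}}{\cosh(hz_t)}
 \in[e^{-2A},e^{2A}],\qquad A=h\sum_{t_a<t<t_{a+1}}|z_t|.
\]
Under the conditioning it is a function of $X_i$ with mean one. Let
$\bar\Phi_i=\E(\Phi_i\mid S_{a+1})$. From $-\log x\le1-x+(x-1)^2/x$ and
Pinsker's inequality,
\[
 \E[-\log\bar\Phi_i]\le e^{2A}\E(\bar\Phi_i-1)^2
 \le8A^2e^{6A}\,\MI(X_i;S_{a+1}).
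\]
Now average over $\Xi_a$. The variable $A/h$ is a sum of geometrically many
independent variables with Gaussian tails. It has an exponential tail, so
$\E[A^2e^{6A}]\le Ch^2$ for small $h$. Let $O=(\Xi_a,S_{a+1})_{a<T'}$ with
$T'=\lfloor T/3\rfloor$. The chain rule gives
\begin{equation}\label{eq:lipkl}
 \frac1N\sum_i\KL(P_0^O\|P_i^O)\le\frac{CTh^2(M+\kappa)}N
 \le h^{d+2-\sigma(1+\mu)+o(1)}.
\end{equation}

\medskip\noindent\textit{Step 4: regret.}
Let $t=t_a+1$. Given $(t_a,S_a)$, the law of $(v_t,U_t)$ is the same under
all hypotheses, since $b(y_{t_a})=0$. With $\operatorname{sgn}0=1$, put
\[
 c_{a,i}=\E\bigl[\operatorname{sgn}(v_t)\epsilon_i(y_t)
 \mid t_a,S_a,\ b(y_t)=1\bigr].
\]
Bessel's inequality gives $\sum_ic_{a,i}^2\le1$, so $c_{a,i}>1/2$ for at most
three indices. Thus at most six indices have $c_{a,i}>1/2$ for at least half
of the segments $a<T'$, and this list is a function of $O$.
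By~\eqref{eq:lipkl} and Pinsker's inequality, the true index is on the list
with probability at most $6/N$ plus a positive power of $h$.

Whenever $c_{a,i}\le1/2$ for the true index, the event that $b(y_t)=1$ and
$\operatorname{sgn}(v_t)\ne\epsilon_i(y_t)$ has conditional probability at
least $1/8$. On that event $\Delta_t^2\ge h^2$. If the true index is not on
the list, these conditional probabilities sum to at least $T'/16$. By Azuma's
inequality, outside an event of probability $e^{-cT}$, at least $T'/32$ such
errors then occur. Also $t_{T'}\le T$ except with probability $e^{-cT}$.
This proves~\eqref{eq:claim}.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:ridge}--\ref{lem:super}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:ridge}}
\begin{proof}
Write $j'=(j_2,\dots,j_k)$ and $x'=(x_2,\dots,x_k)$. For fixed $x$ and $j'$,
at most three values of $j_1$ give $\phi_j(x)\ne0$. This proves the first
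claim.

Let $F\ge0$. Since the conditional density of an output is at most one,
$\E_iF(y_{i+1})\le\int F$. If $F$ has period $P$, then
\begin{equation}\label{eq:period}
 \E_iF(y_{i+1})\le(1+P)\,\frac1P\int_0^PF,
\end{equation}
because the $P$-periodization of that density is at most
$2/\sqrt{2\pi}+1/P$. Neither bound depends on the conditional mean.

For $\beta\in\R^N$ put
$B_{j'}(\omega)=\sum_{j_1}\beta_{j_1,j'}e^{-\mathrm i\omega j_1}$. By
Plancherel's theorem,
\[
 \int(\beta^\top\phi(x))^2dx_1=\frac1{2\pi n}\int|\hat\Lambda(\omega)|^2
 \Bigl|\sum_{j'}B_{j'}(\omega)e^{-\mathrm i\omega j'\cdot x'}\Bigr|^2d\omega.
\]
The last factor has period $2\pi/|\omega|$ in each coordinate of $x'$, and
its mean over a period cube is $\sum_{j'}|B_{j'}(\omega)|^2$. Integrate first
over $x_1=y_t$, and then apply~\eqref{eq:period} to
$y_{t-1},\dots,y_{t-k+1}$ in this order. The result is
\[
 \E_{t-k}(\beta^\top\phi(Y_t))^2\le\frac1{2\pi n}\int|\hat\Lambda(\omega)|^2
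 \Bigl(1+\frac{2\pi}{|\omega|}\Bigr)^{k-1}\sum_{j'}|B_{j'}(\omega)|^2d\omega.
\]
Two differentiations of $\Lambda$ give
$|\hat\Lambda(\omega)|=|1-e^{-\mathrm i\omega}|^3/\omega^2
\le\min\{|\omega|,8/\omega^2\}$. As $k\le3$, the weight in front of the sum
is at most $C/(1+\omega^4)$. The sum is $2\pi$-periodic with mean
$\|\beta\|_2^2$, so the integral is at most $C\|\beta\|_2^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dpi}}
\begin{proof}
Independence gives $\sum_j\MI(X_j;S)\le\MI(X;S)$. By symmetry it is thus
enough to take $N=1$ and the plus sign. Let
$F=\min\{e^{\delta X-\delta^2/2},e\}$ and $a=\E(F\mid S)$. It suffices to
bound $\E[-\log a]$. A Gaussian change of measure gives
\[
 0\le\eta:=1-\E F\le\PP\{X>1/\delta-\delta/2\}\le e^{-1/(8\delta^2)}<1/4.
\]
Let $D$ be the relative entropy of the conditional law of $X$ given $S$ with
respect to its unconditional law, so that $\E D=\MI(X;S)$. Pinsker's
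inequality gives $|a-1|\le\eta+2\sqrt D$. If $a\ge1/2$, then
$a-1-\log a\le2(a-1)^2\le C(\eta+D)$. If $a<1/2$, then $D\ge1/64$. In this
case Jensen's inequality and the variational formula for relative entropy
give
\[
 a-1-\log a\le\E(-\log F\mid S)\le1+\E(|X|\mid S)
 \le1+D+\log\E e^{|X|}\le CD.
\]
Finally, $\E[-\log a]=\eta+\E[a-1-\log a]$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:super}}
\begin{proof}
Let $W=\max\{\lambda,|w_1|,\dots,|w_T|\}$, and let $\nu$ be the number of
$t\le T$ with $|w_t|>\lambda$. The index of a net point nearest to $\theta^*$
can be left only when $|w_{t+1}|>\lambda$. Hence there are at most $J(1+\nu)$
switches.

Recall that $y_{t+1}=r_{t+1}+z_t-v_t$. At a time without a switch,
$|y_{t+1}|\le\bar r+2\rho_t+\lambda\le\|Y_t\|/2+C_0W$ for a constant $C_0$.
At every time, $|y_{t+1}|+|\Delta_t|\le C(\|Y_t\|+W)$. Therefore
$\max\{\|Y_t\|,2C_0W\}$ increases only at switches, and then by a bounded
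factor. It follows that
\[
 \max_{t\le T}\|Y_t\|+\max_{t<T}|\Delta_t|\le C^{1+\nu}W.
\]
On $\mathcal E$ the right side is $R=C\lambda$. Also on $\mathcal E$, at a
time without a switch, $|g_t^*-g_{\vartheta_i}(Y_t)|\le\rho_t+\lambda$, so
the projection gives $|\Delta_t|\le|\hat v_t-g_t^*|$. The at most $J$ other
times contribute $CR^2$.

Finally, $\PP\{|w_t|>\lambda\}\le2T^{-50}$. Thus
$\PP(\mathcal E^c)\le2T^{-49}$, and $\E C^\nu=O(1)$ for every fixed $C$.
Since $\E W^8\le CT$, H\"older's inequality bounds
$\E[\Reg_T\mathbf1_{\mathcal E^c}]$ by a constant.
\end{proof}

\end{document}
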